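\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\Pat}{\mathit{Pat}}
\newcommand{\Adm}{\mathit{Adm}}
\newcommand{\nbd}{\mathit{nbd}}
\newcommand{\btw}{\mathit{btw}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\Conn}{\mathit{Conn}}
\newcommand{\Ball}{\mathit{Ball}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Name}{\mathit{Name}}
\newcommand{\Bit}{\mathit{Bit}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Black}{\mathit{Black}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\limp}{\Rightarrow}
\newcommand{\liff}{\Leftrightarrow}

\title{When Can EPR Replace a Topology Oracle?\\
A Growth Dichotomy for Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
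\institute{}

\begin{document}
\maketitle

\begin{abstract}
To verify a parameterized protocol in the decidable logic EPR, one can
axiomatize the network topology, or one can ask an oracle which patterns occur
in it. We show that the relative power of the two approaches is governed by how
fast balls grow in the networks. We consider static topologies of bounded
degree, and EPR with arbitrary auxiliary sorts, relations and stratified
functions, but without interpreted theories. Suppose that the topology has
polynomial growth, as rings and meshes do. Then, for each $k$, finitely many EPR
axioms answer all queries about patterns with at most $k$ components if and only
if these queries are in NP. Likewise, a finite-state protocol has a safe
inductive invariant expressible in EPR if and only if it has one that is closed
under substructures and is in NP. Now take any topology whose growth is not
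polynomial, such as binary trees. It has a colouring that adds only a
polynomial-time test to the oracle and has no such axioms, even for $k=1$.
Moreover, one fixed finite-state protocol has a substructure-closed invariant in
P, but no EPR invariant over this topology with any ghost state. These lower
bounds need no complexity assumption.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ivy~\cite{ivy} verifies distributed protocols by keeping every proof obligation
inside Effectively Propositional Reasoning (EPR), a decidable fragment of First
Order Logic. The price is that the network topology and the invariant must both
be written in this fragment. Usually this takes auxiliary symbols. A ring is
described through a ternary betweenness relation, and invariants are brought
into EPR with derived or ghost relations~\cite{paxos}. Finding the right symbols
is left to the engineer, who cannot tell whether a failed search should be
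continued.

Ashmore, Gurfinkel and Trefler~\cite{agt} met this difficulty on rings of
alternating red and black processes, for which they found no EPR axioms. They
proposed to keep the topology out of the logic. Their proof rule consults an
\emph{oracle}, which says what the neighbourhoods of a few processes can look
like. This raises a basic question. Is the oracle only a convenience, or can it
know something that no EPR axioms express? The same question can be asked about
invariants.

There are two evident limits on EPR. The finite patterns that occur in the
models of an EPR sentence form a \emph{hereditary} class, that is, one closed
under induced substructures. This class is also in NP. We determine the
topologies on which these are the only limits. They are the topologies of
\emph{polynomial growth}, where the number of processes within distance $\rho$
of a process is bounded by a polynomial in $\rho$. Meshes and tori of any fixed
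dimension are therefore on the good side, although their treewidth is unbounded.
Binary trees are on the bad side.

All our results concern static networks of bounded degree, protocols whose steps
touch only a process and its neighbours, and EPR without interpreted theories.
We make three contributions. First, in Sec.~\ref{sec:upper}, we compile any NP
oracle for a topology of polynomial growth into finitely many EPR axioms. The
axioms depend on a number $k$, and they answer every query about $k$ processes
and their neighbourhoods of any radius. They introduce no spurious
counterexample trace for any protocol, finite-state or not, whose safety
property concerns $k$ processes and whose initial condition is completable.
Second, the same construction shows that under polynomial growth, a finite-state
protocol with a hereditary NP invariant has an invariant expressible in EPR.
This is a statement about expressibility: we do not claim that the ghost updates
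can be checked in EPR. Third, in Secs.~\ref{sec:forge} and~\ref{sec:example}, we
show that the growth condition cannot be weakened at all. Every other topology
has a colouring, defined by a polynomial-time condition, whose oracle cannot be
axiomatized. A single finite-state protocol, with a hereditary invariant in P,
has no EPR invariant over any of these topologies.

The reason for the boundary is storage. Universal axioms survive the deletion of
processes, so the certificate for a pattern must be stored on the pattern
itself. A connected pattern of radius $\rho$ has room for polynomially many bits
in $\rho$. Under polynomial growth, that is enough to certify the whole
surrounding ball. Under faster growth it is not, and we show how to splice
certificates of genuine networks into a certificate for a pattern that occurs in
none of them.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Patterns and topologies.}
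Fix a nonempty finite set of $\Delta$ \emph{ports}. A signature $\Sigma$ is a
finite set of relation symbols over a sort $\Proc$, including a binary symbol
$E_f$ for each port $f$. A \emph{pattern} is a finite nonempty
$\Sigma$-structure in which
(i) each $E_f$ is the graph of a partial function, also written $f$;
(ii) if $f(p)=q$, then some port of $q$ leads to $p$; and
(iii) two ports of $p$ never lead to the same process $q\neq p$.
Condition (ii) is harmless for bounded degree, since reverse ports can be added.
The \emph{neighbourhood} $\nbd(p)$ consists of $p$ and all $f(p)$. Distances,
balls and components refer to the graph of these links.

A \emph{network} is a pattern whose ports are total; an unused port has
$f(p)=p$. A \emph{topology} $\cC$ is a class of networks. All classes are closed
under isomorphism. A \emph{colouring} of $\cC$ is a topology with finitely many
extra unary predicates whose $\Sigma$-reducts are exactly the networks of $\cC$.

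A \emph{subpattern} is a nonempty induced substructure. We write $\Pat(\cC)$ for
the class of subpatterns of networks in $\cC$. Membership in $\Pat(\cC)$ is the
question that an oracle answers. For a class $\cK$ of patterns, $\cK_k$ is the
class of its members with at most $k$ components. We write $\cK^{[k]}$ for the
class of patterns all of whose subpatterns with at most $k$ components lie in
$\cK$. If $\cK$ is hereditary, then $\cK\subseteq\cK^{[k]}$.

\paragraph{Growth.}
Let $\gamma_\cK(\rho)$ be the largest size of a ball of radius $\rho$ in a
member of $\cK$. The class has \emph{polynomial growth} if
$\gamma_\cK(\rho)\leq(\rho+1)^g$ for some $g$ and all $\rho$. Otherwise, since
each $\gamma_\cK(\rho)$ is finite, for every $c$ there are infinitely many $n$
with $\gamma_\cK(n)\geq n^c$. The classes $\cC$ and $\Pat(\cC)$ have the same
growth.

\paragraph{EPR with auxiliary symbols.}
We use the many-sorted version of EPR~\cite{paxos}. A sentence is in EPR if its
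Skolem form is \emph{stratified}: the graph with an edge from each argument sort
of a function to its result sort is acyclic. The sentence may use any sorts and
symbols in addition to $\Sigma$. We always conjoin the universal conditions
(i)--(iii). A sentence $\Phi$ \emph{admits} a pattern $M$ if $M$ is an induced
$\Sigma$-substructure of a model of $\Phi$. The class of admitted patterns is
$\Adm(\Phi)$.

\begin{lemma}
\label{lem:normal}
For every EPR sentence $\Phi$ there is a universal sentence $\Phi^\circ$, with
the single sort $\Proc$ and only relation symbols, such that $\Phi$ admits $M$
iff $M$ expands to a model of $\Phi^\circ$. In particular, $\Adm(\Phi)$ is
hereditary and in NP.
\end{lemma}
\begin{proof}
Skolemize $\Phi$, add a constant of each sort, and replace equality by a
relation $\approx$ with the congruence axioms. Call the result $\Psi$. A
\emph{shape} is an atom whose variables have sort $\Proc$ and occur once each.
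By stratification, there are finitely many shapes up to renaming. Introduce a
relation symbol for each shape. For $P(z_1,\dots,z_s)$ with $P\in\Sigma$ use $P$
itself, and for $z_1\approx z_2$ use equality.

Instantiate the variables of $\Psi$ in all ways by terms over fresh, distinct
variables of sort $\Proc$. Up to renaming there are finitely many instances.
Rewrite their atoms with the new symbols, and let $\Phi^\circ$ be the universal
closure of their conjunction. Treat the elements of $M$ as constants. Then the
expansions of $M$ that satisfy $\Phi^\circ$ are exactly the Herbrand models of
$\Psi$ together with the diagram of $M$. By Herbrand's theorem, one exists iff
$\Phi$ admits $M$.\qed
\end{proof}

\section{Protocols, Axiomatizations and Invariants}
\label{sec:protocols}

\paragraph{Protocols.}
A protocol has a set of local states, and a \emph{state} is a pattern labelled
by local states. A process $p$ can take a \emph{step} only if all its ports are
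defined. The step changes labels only in $\nbd(p)$. Whether it is allowed
depends only on the subpattern on $\nbd(p)$, with $p$ distinguished, and on the
old and new labels there. Hence a step of a subpattern is also a step of the
whole.

The \emph{initial} states form a hereditary class. They are \emph{completable}
if every initial labelling of a subpattern of a network in $\cC$ extends to an
initial labelling of that network. A bad condition of \emph{arity} $k$ is a
class of states with at most $k$ processes, and a state is \emph{bad} if it
contains one of them. The protocol is \emph{safe} on a structure if no run from
an initial labelling reaches a bad one. A labelling of an infinite structure is
initial if all its finite parts are. These definitions cover the First-Order
Protocols of~\cite{agt}, once the background symbols are interpreted.

A protocol is \emph{finite-state} if its local states are the valuations of
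finitely many unary predicates and its initial states are defined by a universal
sentence. Its states are then patterns over a larger signature.

\begin{definition}
An EPR sentence $\Phi$ is \emph{sound} for $\cC$ if every network of $\cC$
expands to a model of $\Phi$. It is a \emph{$k$-complete axiomatization} of
$\cC$ if, in addition, $\Adm(\Phi)_k=\Pat(\cC)_k$.
\end{definition}

\begin{example}
Consider the red-black rings of~\cite{agt}, which have even size at least four.
No EPR sentence has exactly these rings as the process structures of its finite
models. Indeed, a stratified Skolem form has finitely many ground terms, and the
processes that they do not name can be removed from a model one at a time. This
gives models with an odd number of processes. However, take Ivy's four axioms
saying that $\btw$ is a cyclic order, and add the universal closures of
\begin{gather*}
E_{\mathit{right}}(a,b)\liff E_{\mathit{left}}(b,a),\qquad
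\Red(a)\liff\neg\Black(a),\\
E_{\mathit{right}}(a,b)\limp \neg\btw(a,x,b)\wedge\neg E_{\mathit{right}}(b,a)
\wedge(\Red(a)\liff\Black(b)).
\end{gather*}
In a finite model, links join cyclically consecutive processes of different
colours. So the model is a red-black ring or a disjoint union of alternating
paths, and the latter occurs in a large red-black ring. These axioms are
$k$-complete for every $k$.\qed
\end{example}

A $k$-complete axiomatization does the work of the oracle. To state this,
\emph{flatten} a universal sentence that uses ports as functions: each subterm
$f(t)$ becomes a new universal variable, guarded by an $E_f$-atom.

\begin{proposition}
\label{prop:oracle}
Let $\Phi$ be a $k$-complete axiomatization of $\cC$.
\begin{enumerate}
\item A sentence $\forall x_1,\dots,x_k\cdot\psi$, with $\psi$ quantifier-free
over $\Sigma$ and the port functions, holds in $\cC$ iff $\Phi$ entails its
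flattening.
\item A protocol with completable initial states and a bad condition of arity
$k$ is safe on $\cC$ iff it is safe on all models of $\Phi$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both right-to-left directions follow from soundness. For (1), suppose that the
flattening fails in a model of $\Phi$. The values of its variables form an
admitted pattern with at most $k$ components. This pattern occurs in a network
of $\cC$, where the original sentence fails.

For (2), take a run on a model of $\Phi$ that reaches a bad state. Let $U$ be a
set of at most $k$ processes witnessing this. Scan the run backwards. If a step
of $p$ has $\nbd(p)\cap U\neq\emptyset$, keep it and add $\nbd(p)$ to $U$.
Otherwise discard it. The number of components of $U$ never increases. By
forward induction, the kept steps form a run that agrees with the original at
each time on the set $U$ of that time. So it also reaches a bad state. Embed the
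final $U$ in a network of $\cC$, complete its initial labelling, and replay the
kept steps.\qed
\end{proof}

By (1), $\Phi$ yields the characteristic formulas of~\cite{agt} for a tuple of
$k-1$ processes and one interfering process. It does so for neighbourhoods of
every radius at once.

\begin{definition}
An \emph{invariant} of a finite-state protocol over $\cC$ is a hereditary class
of states that contains all initial states on networks of $\cC$, is closed under
steps, and contains no bad state. An \emph{EPR invariant} is an invariant of the
form $\Adm(\Phi)$.
\end{definition}

An Ivy-style proof yields an EPR invariant. Suppose that the protocol is given
sound axioms and ghost state of any kind, where the ghost initialization and
updates never block. Let $\Phi$ be the conjunction of the axioms and a safe
inductive EPR formula for the instrumented protocol. A step of an admitted state
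is a step of the surrounding model, so $\Adm(\Phi)$ is an invariant. A lower
bound for EPR invariants therefore excludes all such proofs.

We can now state the main result.

\begin{theorem}
\label{thm:main}
For every topology $\cC$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ has polynomial growth.
\item[(b)] Every finite-state protocol that has an invariant over $\cC$ in NP
has an EPR invariant over $\cC$.
\end{enumerate}
If $\Pat(\cC)$ is in NP, they are also equivalent to:
\begin{enumerate}
\item[(c)] Every colouring $\cD$ of $\cC$ with $\Pat(\cD)$ in NP has, for each
$k$, a $k$-complete axiomatization.
\end{enumerate}
\end{theorem}

The implications from (a) are in Theorem~\ref{thm:upper}, and their converses
are in Theorem~\ref{thm:lower}.

\section{Axiomatizing Topologies of Polynomial Growth}
\label{sec:upper}

Fagin's theorem~\cite{fagin} says that every NP class of finite structures
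consists of the reducts of the finite models of a first-order sentence. The
obstacle to using it is that this sentence has existential quantifiers. We
remove them by using distances as numbers. Along a path no distance is skipped,
so a search through the numbers can be described by universal axioms.

\begin{lemma}
\label{lem:capture}
Let $\cK$ be a hereditary class of polynomial growth with $\cK_k$ in NP. There
is a universal EPR sentence $\Phi$ such that $\Adm(\Phi)=\cK^{[k]}$ and every
member of $\cK^{[k]}$ expands to a model of $\Phi$.
\end{lemma}
\begin{proof}
Choose $e$ with $k\gamma_\cK(\rho)\leq(\rho+1)^e$ for all $\rho\geq1$. By
Fagin's theorem, there is a first-order sentence $\theta$ over a relational
signature $\Sigma^+\supseteq\Sigma$ whose finite models have exactly the members
of $\cK_k$ as reducts.

\emph{Numbers.} Add a sort $\Num$ with constants $0,1$ and binary relations
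$\leq,S$. Add a binary relation $\Conn$ on processes and a function
$\dist:\Proc^2\to\Num$. We assert that $\leq$ is a linear order with least
element $0$, that $S(0,1)$, and that, for each port $f$,
\begin{gather}
S(a,b)\limp a<b\wedge(c\leq a\vee b\leq c),\label{ax:succ}\\
\Conn(x,x)\wedge\dist(x,x)=0,\label{ax:zero}\\
\begin{aligned}
\Conn(x,y)&\wedge E_f(y,z)\limp\Conn(x,z)\wedge{}\\
&\bigl(\dist(x,z)\leq\dist(x,y)\vee S(\dist(x,y),\dist(x,z))\bigr).
\end{aligned}\label{ax:step}
\end{gather}
In a model, call a number \emph{standard} if it is reached from $0$ by finitely
many $S$-steps. By~\eqref{ax:succ}, if $\rho$ is standard, then the interval
$[0,\rho]$ is exactly this finite $S$-chain. By~\eqref{ax:zero}
and~\eqref{ax:step}, if a path joins $x$ to $y$, then $\Conn(x,y)$ holds and
$\dist(x,y)$ is standard.

\emph{Certificates.} For processes $\vec x=x_1,\dots,x_k$ and a number $\rho$,
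let $\Ball(y)$ abbreviate
$\bigvee_i(\Conn(x_i,y)\wedge\dist(x_i,y)\leq\rho)$. A \emph{cell} is an
$e$-tuple of numbers. Add relations $\Dom(\vec a)$, $\Name(y,\vec a)$ and
$P^*(\vec a_1,\dots,\vec a_s)$ for each $s$-ary $P\in\Sigma^+$, where the
$\vec a$ are cells. Each of these relations has $\vec x,\rho$ as further
arguments, which we suppress. Obtain $\theta^*$ from $\theta$ by replacing each
$P$ by $P^*$ and letting the quantifiers range over the cells in $[0,\rho]^e$
that satisfy $\Dom$. For all $\vec x$ and all $\rho\geq1$, we assert
\begin{gather}
\theta^*,\label{ax:theta}\\
\Ball(y)\limp\exists\vec a\in[0,\rho]^e\cdot\Dom(\vec a)\wedge\Name(y,\vec a),
\label{ax:total}\\
\textstyle\bigwedge_{i}\Name(y_i,\vec a_i)\limp
\bigl(P(y_1,\dots,y_s)\liff P^*(\vec a_1,\dots,\vec a_s)\bigr).\label{ax:embed}
\end{gather}
In~\eqref{ax:embed}, $P$ ranges over $\Sigma$ and equality, and $=^*$ is
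equality of cells.

\emph{Removing existential quantifiers.} In negation normal form, every
existential quantifier has the form $\exists a\leq\rho$. Take an innermost
subformula $\exists a\leq\rho\cdot\varphi(a,\vec u)$, where $\vec u$ lists the
other free variables of $\varphi$. Replace it by $W(\rho,\vec u)$ for a new
relation $W$, and add the universal closures of
\[
W(0,\vec u)\limp\varphi(0,\vec u),\qquad
S(a,b)\wedge W(b,\vec u)\limp W(a,\vec u)\vee\varphi(b,\vec u).
\]
These are universal because $\varphi$ is. Repeating this gives a universal
stratified sentence $\Phi$. If $\rho$ is standard, induction along $[0,\rho]$
shows that $W(\rho,\vec u)$ implies the subformula it replaced. All replaced
occurrences are positive. So \eqref{ax:theta} and~\eqref{ax:total} hold in every
model of $\Phi$ for all standard $\rho\geq1$.

\emph{Members of $\cK^{[k]}$ expand to models.} Let $M\in\cK^{[k]}$. Interpret
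$\Num$ as $\mathbb N$, $\Conn$ as connectivity, and $\dist$ as distance, with
value $0$ on disconnected pairs. Each ball of $M$ is a connected subpattern.
Thus it lies in $\cK$ and obeys the growth bound. For given $\vec x$ and
$\rho\geq1$, the set $\Ball$ therefore induces a member of $\cK_k$ with at most
$(\rho+1)^e$ processes. Let $\Name$ be a bijection from it to a set $\Dom$ of
cells in $[0,\rho]^e$, and let the $P^*$ describe an expansion satisfying
$\theta$. Interpret each $W(b,\vec u)$ as
$\exists a\leq b\cdot\varphi(a,\vec u)$. All axioms hold.

\emph{Admitted patterns lie in $\cK^{[k]}$.} Let $X$ be a pattern with at most
$k$ components inside a model of $\Phi$. Choose $\vec x$ to meet every
component. There is a standard $\rho\geq1$ with $X\subseteq\Ball$.
By~\eqref{ax:theta}, the finitely many cells of $[0,\rho]^e$ in $\Dom$ carry a
member of $\cK_k$. By~\eqref{ax:total} and~\eqref{ax:embed}, $X$ is isomorphic
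to a subpattern of it. Hence $X\in\cK$.\qed
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\cC$ have polynomial growth.
\begin{enumerate}
\item $\cC$ has a $k$-complete axiomatization iff $\Pat(\cC)_k$ is in NP.
\item A finite-state protocol has an EPR invariant over $\cC$ iff it has an
invariant over $\cC$ in NP.
\end{enumerate}
\end{theorem}
\begin{proof}
Both left-to-right directions follow from Lemma~\ref{lem:normal}. For the other
direction of (1), apply Lemma~\ref{lem:capture} to $\Pat(\cC)$.

For (2), let $k$ be the arity of the bad condition, and let
$\gamma_\cC(\rho)\leq(\rho+1)^g$. Take an NP invariant and discard the states in
which some ball exceeds this bound. What remains is an NP invariant $\cK$ of
polynomial growth. By Lemma~\ref{lem:capture}, it suffices to show that
$\cK^{[k]}$ is an invariant. It is hereditary and contains $\cK$. It has no bad
state, because a bad state has a bad subpattern with at most $k$ processes.

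Let a step of $p$ lead from $M\in\cK^{[k]}$ to $M'$, and let $X$ be a set of
processes with at most $k$ components. If $X$ misses $\nbd(p)$, then
$M'[X]=M[X]\in\cK$. Otherwise $Y=X\cup\nbd(p)$ has at most $k$ components, so
$M[Y]\in\cK$. The same step leads from $M[Y]$ to $M'[Y]$. Hence $M'[Y]$ and its
subpattern $M'[X]$ are in $\cK$.\qed
\end{proof}

The hypothesis of (1) holds whenever $\cC$ is in NP and every pattern of
$\Pat(\cC)$ occurs in a network of polynomial size. This covers rings, meshes
and tori, and also less regular families such as square tori of prime side.

\section{Forging Certificates}
\label{sec:forge}

We now prepare the lower bound. We need a polynomial-time property of families
of words with two features. Large random families should have it. Some much
smaller families should lack it, although any few of their members look random.
We then show that an EPR sentence that accepts the former also accepts one of
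the latter. We write $[N]$ for $\{1,\dots,N\}$, and logarithms are to base two.

\paragraph{Free families.}
For a word $x\in\FF^n$, put $d=\lfloor\log n\rfloor$ and
\[
\ev(x)=\Bigl(\prod_{j\in S}x_j\Bigr)_{S\subseteq[n],\ |S|\leq d}.
\]
An indexed family of nonempty words is \emph{free} if, for each $n$, the vectors
$\ev(x)$ of its members of length $n$ are linearly independent. Subfamilies of
free families are free. A distribution on tuples of words is \emph{$h$-wise
uniform} if any $h$ of its coordinates are independent and uniform.

\begin{lemma}
\label{lem:free}
Let $n\geq4$ and $d=\lfloor\log n\rfloor$.
\begin{enumerate}
\item Freeness is decidable in polynomial time.
\item If $N\leq\binom{\lfloor n/4\rfloor}{d}$, then $N$ independent uniform
words of length $n$ are free with probability at least $1-Ne^{-n/8}$.
\item For $h\geq1$ and $r=2^{dh+1}$, there is an $h$-wise uniform distribution
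on $(\FF^n)^r$ whose support contains no free family.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Given $N$ words of one length, let $V_t\subseteq\FF^N$ be the space of value
vectors, on these words, of polynomials of degree at most $t$. The space
$V_{t+1}$ is spanned by a basis of $V_t$ and the pointwise products of its
members with the coordinate functions. So Gaussian elimination computes bases of
$V_0,\dots,V_d$ in turn. The words are free iff $V_d=\FF^N$.

(2) Put $t=\lfloor n/4\rfloor$. Fix the first $i-1$ words, and let $Z$ be the
set of $x$ such that $\ev(x)$ lies in the span of their vectors. Suppose that
$Z$ projects onto all assignments to some $t$ coordinates. Then the $\binom td$
multilinear monomials of degree $d$ in these coordinates are linearly
independent functions on $Z$. This is impossible, since $\ev(Z)$ has rank less
than $N$. So the Sauer--Shelah lemma~\cite{sauer} gives
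$|Z|\leq\sum_{j<t}\binom nj$, which is at most $2^ne^{-n/8}$ by Hoeffding's
inequality. Take a union bound over $i$.

(3) Let $P:\FF^{dh+1}\to\FF^n$ be a uniformly random polynomial map of degree at
most $h$, and consider the family of all values $P(z)$. Among $h$ distinct
points, each is separated from the others by a product of $h-1$ affine
functions. So evaluation at these points is a surjective linear map, and the
family is $h$-wise uniform. Each coordinate of $\ev(P(z))$ has degree at most
$dh$ in $dh+1$ variables. Every monomial in it omits a variable, and so
$\sum_z\ev(P(z))=0$.\qed
\end{proof}

\paragraph{Gluing.}
A \emph{$j$-array} $A$ on a finite set $I\subseteq\mathbb N$ gives each $i\in I$
a \emph{name} in $\FF^n$. It also gives a $b$-bit \emph{entry} to each tuple of
at most $j$ distinct elements of $I$, including the empty tuple. We write $A|J$
for the restriction to $J\subseteq I$. Arrays on sets of equal size are compared
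through the increasing bijection. A random array is \emph{exchangeable} if its
law is invariant under permutations of $I$. Distance between laws means total
variation distance. By Pinsker's inequality, relative entropy $D$ implies
distance at most $\sqrt{D/2}$.

The next lemma is an entropy version of the usual Aldous--Hoover argument (see
Sec.~\ref{sec:related}). We prove it because we need a bound polynomial in $b$,
and because we need to prescribe the names.

\begin{lemma}
\label{lem:glue}
For all $h\geq1$ and $0\leq j\leq h$ there is $c$ with the following property.
Let $0<\varepsilon\leq1/2$, $b\geq n$ and $N\geq(b/\varepsilon)^c$. Let $A$ be
an exchangeable $j$-array on $[N]$ whose names are independent and uniform. Let
$\mu$ be an $h$-wise uniform distribution on $(\FF^n)^r$, with $r\geq h$. Then
there is a random $j$-array $\hat A$ on $[r]$ whose names have law $\mu$, such
that $\hat A|J$ is within distance $\varepsilon$ of $A|[h]$ for every
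$h$-element set $J\subseteq[r]$.
\end{lemma}
\begin{proof}
We use induction on $j$. If $j=0$, there is a single entry $Y$. Take
$\lfloor N/h\rfloor$ disjoint blocks of $h$ names. They are independent, so
their mutual informations with $Y$ sum to at most $b$. By exchangeability, each
is at most $b/\lfloor N/h\rfloor$. Sample the entry of $\hat A$ from the law of
$Y$, independently of the names, and apply Pinsker's inequality.

Let $j\geq1$. For a $j$-element set $S$, let $Y_S$ list the entries of its $j!$
orderings. For $R$ disjoint from $S$, let $A^-(S,R)$ be $A|(S\cup R)$ with $Y_S$
erased. By exchangeability, the conditional entropy
\[
\eta(m)=H\bigl(Y_S\mid A^-(S,R)\bigr)
\]
depends only on $m=|R|$. It is non-increasing and lies in $[0,j!\,b]$. Put
$\lambda=\varepsilon^2/2^{h+1}$. There is $m\leq h\lceil j!\,b/\lambda\rceil$
with $\eta(m)-\eta(m+h)\leq\lambda$. Let $R$ consist of the last $m$ elements of
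$[N]$.

Define a $(j-1)$-array $A'$ on $[N-m]$ with the same names as $A$. Its entry at
a tuple $t$ lists the entries of $A$ at all tuples of length at most $j$
obtained by inserting zero or more elements of $R$ into $t$. Its entry at the
empty tuple also lists the names of $R$. Then $A'$ is exchangeable, and its
entries can be padded to a common length $b'\geq b$ that is polynomial in
$b/\varepsilon$. The restriction $A'|J$ carries exactly the information in
$A|(J\cup R)$ other than the $Y_S$ with $S\subseteq J$. In particular, $A'|S$ is
equivalent to $A^-(S,R)$.

Let $\kappa$ be the conditional law of $Y_S$ given $A'|S$, chosen arbitrarily on
conditions of probability zero. It is the same for all $S$. Define a random map
$\Gamma$ from $(j-1)$-arrays to $j$-arrays as follows. It keeps the names, reads
off the original entries of the tuples shorter than $j$, and samples the $Y_S$
independently using $\kappa$. This map commutes with restriction.

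Enumerate the $j$-element subsets of $[h]$ as $S_1,\dots,S_u$. The relative
entropy of the joint law of $(A'|[h],Y_{S_1},\dots,Y_{S_u})$ with respect to the
law obtained by sampling from $\kappa$ is
\[
\sum_{i=1}^u\Bigl(H(Y_{S_i}\mid A'|S_i)
-H(Y_{S_i}\mid A'|[h],Y_{S_1},\dots,Y_{S_{i-1}})\Bigr).
\]
The first entropy in each term is $\eta(m)$. The condition in the second is
determined by $A^-(S_i,R\cup([h]\setminus S_i))$, so the second is at least
$\eta(m+h)$. The sum is therefore at most $2^h\lambda$. By Pinsker's inequality,
$\Gamma(A'|[h])$ is within distance $\varepsilon/2$ of $A|[h]$.

For large enough $c$, the induction hypothesis applies to $A'$ with error
$\varepsilon/2$, and gives $\hat A'$. Put $\hat A=\Gamma(\hat A')$. Applying
$\Gamma$ does not increase distances, so the total error on each $J$ is at most
$\varepsilon$.\qed
\end{proof}

\paragraph{The forgery.}
We apply gluing to the auxiliary relations of an EPR sentence.

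\begin{lemma}
\label{lem:forge}
Let $\Phi$ be an EPR sentence about patterns with a unary predicate $\Bit$.
There is $h$ such that for every $c_1$ there is $c_2$ for which the following
holds for all large $n$. Put $N=n^{c_2}$ and $r=2^{h\lfloor\log n\rfloor+1}$.

Let $U_1,\dots,U_N$ be subsets of a finite set $V$, each of size at most
$n^{c_1}$, and let $v_{i,1},\dots,v_{i,n}\in U_i$. Suppose that for every free
$w\in(\FF^n)^N$ there is a pattern $M_w\in\Adm(\Phi)$ on $V$ in which
$\Bit(v_{i,j})=w_{i,j}$ for all $i,j$. Then there are an $r$-element set
$I\subseteq[N]$ and a pattern $M\in\Adm(\Phi)$ on $\bigcup_{i\in I}U_i$ such
that
\begin{enumerate}
\item the words $\Bit(v_{i,1})\cdots\Bit(v_{i,n})$ of $M$, for $i\in I$, do not
form a free family;
\item every ground literal over the domain of $M$ that holds in all $M_w$ holds
in $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\Phi^\circ$ from Lemma~\ref{lem:normal}. Choose an even $h\geq2$ such that
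$h/2$ bounds its arities and its number of variables. Expand each $M_w$ to a
model $M_w^\circ$ of $\Phi^\circ$.

Choose $w\in(\FF^n)^N$ and a permutation $\pi$ of $[N]$ uniformly and
independently. Define an $h$-array $A$ in which $i$ has name $w_{\pi(i)}$. If
$w$ is free, the entry at a tuple $t$ lists $\pi(t)$ and the truth values in
$M_w^\circ$ of all atoms over $\bigcup_{i\in t}U_{\pi(i)}$, in a fixed order.
Otherwise all entries are zero. This array is exchangeable, and its names are
independent and uniform.

As long as $\log N\leq n$, the entries fit into $b=n^{c_3}$ bits, where
$c_3\geq1$ depends only on $\Phi$ and $c_1$. Put $\varepsilon=1/(4r^h)$. Since
$r\leq2n^h$, we can choose $c_2$ so that $N=n^{c_2}$ meets the bound of
Lemma~\ref{lem:glue} for $j=h$. For large $n$ we have $\log N\leq n$, and by
Lemma~\ref{lem:free}(2) the family $w$ is free with probability at least
$1-\varepsilon$.

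Apply Lemma~\ref{lem:glue} with the distribution of Lemma~\ref{lem:free}(3).
Call an array on $h$ elements \emph{genuine} if it is the value of $A|[h]$ for
some $\pi$ and some free $w$. Each $\hat A|J$ fails to be genuine with
probability at most $2\varepsilon$, and $2\varepsilon\binom rh<1$. So we can fix
an outcome $\hat A$ whose names are not free and all of whose $h$-element
restrictions are genuine.

The entry at $z\in[r]$ specifies an index $i(z)\in[N]$. These indices are
distinct, because any two elements of $[r]$ lie in a genuine restriction. Let
$I$ be the set of them. Each atom over $\bigcup_{i\in I}U_i$ is assigned a truth
value by the entry of some tuple of length at most $h/2$. Two such tuples lie in
one genuine restriction, so they assign the same value. This defines a structure
$M^\circ$.

For each $h$-element set $J\subseteq[r]$, the structure $M^\circ$ agrees on
$\bigcup_{z\in J}U_{i(z)}$ with some $M_w^\circ$, where $w_{i(z)}$ is the name
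of $z$ for all $z\in J$. Every assignment to the variables of $\Phi^\circ$ lies
in such a union. Hence $M^\circ\models\Phi^\circ$, and its reduct $M$ is an
admitted pattern that satisfies (2). Its words are the names of $\hat A$, which
gives (1).\qed
\end{proof}

\section{A Protocol with No EPR Invariant}
\label{sec:example}

We now write words into networks. If the growth is not polynomial, so many words
fit near one process that the forged pattern can be made connected. A token can
then walk through the pattern and find the forgery.

\paragraph{Words in networks.}
A \emph{colour} consists of an optional \emph{parent port}, a set of \emph{child
ports}, a \emph{mark} and a $\Bit$. The \emph{blank} colour has no ports, no
mark and bit $0$. A process $q\neq p$ is a \emph{child} of $p$ if a child port
of $p$ leads to $q$ and the parent port of $q$ leads to $p$. Call $p$
\emph{closed} if it is not its own proper descendant, and every child port of
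$p$ and of its descendants leads to a child. The descendants then form a tree
rooted at $p$, ordered by ports. The \emph{word} of a closed marked process is
the sequence of bits of this tree in preorder. The words of a subpattern form a
subfamily of the words of the pattern.

Given $\cC$, let $\cC^{\mathit{free}}$ consist of all coloured networks of $\cC$
whose words are free. A coloured pattern $M$ lies in
$\Pat(\cC^{\mathit{free}})$ iff its reduct lies in $\Pat(\cC)$ and its words are
free. Necessity is clear. For sufficiency, embed $M$ in a network and colour the
other processes blank. A blank process is unmarked and is nobody's child, so no
new word appears. Thus the colouring adds only a polynomial-time test to the
oracle.

\begin{lemma}
\label{lem:tree}
Suppose that $\cC$ does not have polynomial growth. For every $c$ there are
infinitely many $n$ such that a network of $\cC$ contains, as a subgraph, a
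rooted tree $T=B_1\cup\dots\cup B_{n^c}$ of the following form. Each $B_i$
consists of a path of length at most $n$ from the root to a vertex $u_i$, and
the full subtree of $T$ at $u_i$. These subtrees, called \emph{clusters}, are
disjoint and have exactly $n$ vertices each.
\end{lemma}
\begin{proof}
For infinitely many $n$, some ball of radius $n$ has at least
$\Delta n(n+1)n^c$ processes. In a breadth-first tree of this ball, call a
vertex \emph{heavy} if its subtree has at least $n$ vertices. A heavy vertex and
the subtrees of its light children have at most $\Delta n$ vertices together,
and these sets cover the tree. So there are at least $(n+1)n^c$ heavy vertices.
They form a tree of depth at most $n$, which therefore has at least $n^c$
leaves. Take $n^c$ of these leaves as the $u_i$, keep their paths to the root,
and prune each of their subtrees to $n$ vertices.\qed
\end{proof}

\paragraph{The protocol.}
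The protocol writes a family of words and checks that it is free. It then looks
for a subfamily that is not free, and reports an error if it finds one. We
arrange the checks so that the protocol has an invariant in P.

Each process has two tracks. The first holds a colour and a certificate bit. The
second holds a set of \emph{chosen} ports, a \emph{selection} bit and another
certificate bit. A process may also hold \emph{markers}: a token with a finite
control, an anchor, and finitely many distinguishable pebbles. Initially the
tracks are blank, there is at most one token, in phase~1, and there are no other
markers. Only the holder of the token takes steps.

Fix a polynomial-time machine that decides freeness. On words of total length
$L$, its computation table has at most $\ell(L)$ bits, for a polynomial $\ell$.
The table can be verified in logarithmic space.

The token can run such a verification. If the anchor is on a process with no
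parent port, the descendants of this process form a tree. The token can tour the
tree in depth-first order, giving up if a child port does not lead to a child.
The completed tour is a string that describes the tree and its tracks. A
position in it is a process together with a bounded amount of information. With
one pebble per head, the token thus simulates any two-way multihead automaton on
the tour, and hence any logarithmic-space algorithm~\cite{hartmanis}. The same
holds for the subtree reached along chosen ports, and then the token never
leaves that subtree.

The protocol has four phases.
\begin{enumerate}
\item The token moves freely and overwrites the first track at will. It enters
phase~2 by putting down the anchor, which never moves.
\item The token checks that the anchor's process is closed. It also checks that
the first certificate bits of its tree, in preorder, begin with a table showing
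that the words in this tree are free. If so, it returns to the anchor and enters
phase~3.
\item The token moves freely and overwrites the second track at will. At the
anchor it may enter phase~4.
\item The token tours the subtree reached along chosen ports, checking that each
is a child port leading to a child. It checks that every selected process in
this subtree is marked, and that all child ports at and below such a process are
chosen. Finally, it checks that the second certificate bits of this subtree
begin with a table showing that the words of these selected processes are not
free. If so, it enters the control state \emph{error}.
\end{enumerate}
The steps entering phases 2 and~4 each put down a separate set of pebbles at the
anchor. Both checks first test that the anchor's process has no parent port.
They move only the token and their own pebbles, and write to neither track. A
state is bad if it has a token in \emph{error}.

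\begin{lemma}
\label{lem:pinv}
The protocol has an invariant in P over every topology.
\end{lemma}
\begin{proof}
Call a state \emph{well-formed} if each marker occurs at most once and, if the
token is present, no marker of a later phase is. The \emph{visible words} are
the words of the anchor's process and its descendants. Without an anchor there
are none. Let $\cL$ consist of the well-formed states in which
\begin{itemize}
\item there is no token, or the token is in phase~1; or
\item the token is in phase~2, and the visible words are free or phase~3 cannot
be reached; or
\item the token is in phase~3, and the visible words are free; or
\item the token is in phase~4, and \emph{error} cannot be reached in zero or
more steps.
\end{itemize}
This class contains all initial states and no bad state. It is hereditary,
because a subpattern has only fewer visible words and fewer runs. It is in P by
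Lemma~\ref{lem:free}(1), and because a check started from a well-formed state
has polynomially many configurations.

Steps preserve well-formedness, and steps within a phase preserve $\cL$. On
entry to phase~2, the check is in its starting configuration. It can then
succeed only if the visible words are free, so the second condition holds. If
phase~3 is entered, the second condition gives the third. On entry to phase~4,
the check can succeed only if some subfamily of the visible words is not free.
The third condition excludes this.\qed
\end{proof}

\begin{theorem}
\label{thm:lower}
Suppose that $\cC$ does not have polynomial growth.
\begin{enumerate}
\item The colouring $\cC^{\mathit{free}}$ has no $1$-complete axiomatization.
\item The protocol above has an invariant in P, but no EPR invariant, over
$\cC$.
\item There is a finite-state protocol that is safe on $\cC^{\mathit{free}}$ and
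is unsafe on some model of every EPR sentence sound for $\cC^{\mathit{free}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The three parts share a construction. Given an EPR sentence $\Phi$, take $h$
from Lemma~\ref{lem:forge}. For a tree as in Lemma~\ref{lem:tree}, put
\[
r=2^{h\lfloor\log n\rfloor+1},\qquad
B=B_1\cup\dots\cup B_{\ell(rn)},\qquad
U_i=\bigcup_{p\in B\cup B_i}\nbd(p).
\]
We have $|U_i|\leq2n(\Delta+1)(\ell(rn)+1)\leq n^{c_1}$, where $c_1$ does not
depend on the number of clusters. Take $c_2$ from Lemma~\ref{lem:forge}, and put
$N=n^{c_2}$. Now use Lemma~\ref{lem:tree} to choose a large $n$, a network $G$
and a tree $T$ with at least $\max(N,\ell(rn),\ell(Nn))$ clusters. Let
$v_{i,1},\dots,v_{i,n}$ list cluster $i$ in preorder.

For free $w\in(\FF^n)^N$, colour $G$ as follows. The parent and child ports
describe $T$, and the processes outside $T$ are blank. The marked processes are
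$u_1,\dots,u_N$. Set $\Bit(v_{i,j})=w_{i,j}$ for $i\leq N$, and set all other
bits to $0$. The resulting network $G_w$ has exactly the words $w$.

(1) Let $\Phi$ be sound for $\cC^{\mathit{free}}$. It admits every $G_w$, so
Lemma~\ref{lem:forge} gives a set $I$ and an admitted pattern $M$. The domain of
$M$ consists of the tree $T'=B\cup\bigcup_{i\in I}B_i$ and its neighbours. All
relations of $M$ except $\Bit$ are as in the $G_w$. So $M$ is connected, and
each $u_i$ with $i\in I$ is closed and marked. Their words are not free, and
hence $M\notin\Pat(\cC^{\mathit{free}})$.

(2) The invariant in P is given by Lemma~\ref{lem:pinv}. Suppose that
$\Adm(\Phi)$ is an invariant over $\cC$. For free $w$, the protocol running on
$G$ can write the colours of $G_w$ and a table for $w$, since
$|T|\geq\ell(Nn)$. It can then anchor at the root of $T$ and pass the first
check. Let $M_w$ be its state on entering phase~3. This state is reachable, so
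it is admitted.

Lemma~\ref{lem:forge} gives an admitted state $M$ on $T'$ and its neighbours, as
in (1). As in every $M_w$, the token is in phase~3 at the anchored root, the
second track is blank, and there are no pebbles of phase~4. All ports of the
processes in $T'$ are defined in $M$, so the token can move throughout $T'$. It
chooses the ports of $T'$ and selects the $u_i$ with $i\in I$. It writes a table
showing that their words are not free, which fits because $|B|\geq\ell(rn)$. The
second check then succeeds. So an admitted state reaches \emph{error}, a
contradiction.

(3) Keep only phases 3 and~4, and read the colours from the topology. Initially
there is at most one anchor and at most one token, in phase~3, and there are no
pebbles. This protocol is safe on $\cC^{\mathit{free}}$, where all words are
free. If $\Phi$ is sound, some model of $\Phi$ contains the pattern $M$ of (1).
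Start with the token and the anchor at the root of $T'$, and proceed as in
(2).\qed
\end{proof}

If $\Pat(\cC)$ is in NP, so is $\Pat(\cC^{\mathit{free}})$. This completes the
proof of Theorem~\ref{thm:main}.

\paragraph{Two remarks on rings.}
The axioms of Theorem~\ref{thm:upper} must in general depend on $k$. Let $\cC$
be the class of rings, and apply Lemma~\ref{lem:forge} with the $U_i$ disjoint
arcs of length $n$, each carrying one word. Every sentence sound for
$\cC^{\mathit{free}}$ then admits a union of arcs whose words are not free.

In contrast, a safe finite-state protocol on rings with no EPR invariant would
separate NP from PSPACE. For a safe protocol, the states that cannot reach a bad
state form an invariant in PSPACE. If it were in NP, Theorem~\ref{thm:upper}
would give an EPR invariant.

\section{Related Work}
\label{sec:related}

The topology oracle, the process-local model and completability come from
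Ashmore, Gurfinkel and Trefler~\cite{agt}, who build on the compositional
methods of Namjoshi and Trefler~\cite{nt}. They prove that their rule is
complete for a given invariant when it and the initial condition are
completable. We ask instead whether the oracle can be replaced by axioms, and
whether any EPR invariant exists. EPR axioms for particular shapes include those
for lists~\cite{itzhaky} and rings~\cite{ivy}. Padon et al.~\cite{paxos} give a
method for bringing a proof into EPR with derived relations.

Karbyshev et al.~\cite{karbyshev} show how to prove that no universal invariant
exists over a given vocabulary. Such an obstruction may disappear when a ghost
relation is added. Theorem~\ref{thm:lower} covers all auxiliary vocabularies at
once. It does not conflict with the completeness of auxiliary variables in the
Owicki--Gries method~\cite{og}, which relies on an assertion language that can
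describe whole histories.

By Lemma~\ref{lem:normal}, the classes $\Adm(\Phi)$ are those definable in
strict NP (SNP)~\cite{fv}. Guzm\'an-Pro~\cite{gp} identifies SNP with
descriptions by finitely many forbidden equipped graphs, and poses the problem
of which hereditary classes have such descriptions. Particular classes are
placed in SNP in~\cite{bgp,depian}. Lemma~\ref{lem:capture} gives a general
answer for hereditary classes of coloured graphs with ports that are closed
under disjoint unions and have polynomial growth: SNP coincides with NP. Our
lower bound shows that this fails for forests of degree three, even for a class
in P, namely the forests in which the words of each component are free. Finite
axiomatization with extra predicates goes back to Kleene and to Craig and
Vaught~\cite{cv}, and our construction rests on Fagin's theorem~\cite{fagin}.

Lemma~\ref{lem:glue} follows the plan of the Aldous--Hoover
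theorem~\cite{aldous}: condition on a reservoir of indices to lower the
dimension. Dodos, Tyros and Valettas~\cite{dtv} prove finite versions for the
more general approximately spreadable arrays, with bounds that are iterated
exponentials. Entropy proofs in dimension one appear in~\cite{gk}, and the
pigeonhole argument on conditional entropy is that of correlation
rounding~\cite{rt}. Lemma~\ref{lem:free} collects facts about Reed--Muller
codes. Abbe, Shpilka and Wigderson~\cite{asw} study the independence of random
evaluation vectors in much greater depth. What is new here is the use of these
tools against auxiliary relations, and the resulting dichotomy.

\section{Conclusion}
\label{sec:conclusion}

On static bounded-degree topologies of polynomial growth, an NP oracle can be
replaced by EPR axioms for any fixed number of neighbourhoods. A finite-state
protocol with a hereditary NP invariant also has an EPR invariant there. On
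every other bounded-degree topology, a polynomial-time colouring condition
escapes all EPR axioms, and one finite-state protocol escapes all EPR
invariants.

Several questions remain. Our axioms have high arity, and it would be useful to
know how low it can be made for common topologies. We have not determined when
the ghost relations of Theorem~\ref{thm:upper} can be maintained by updates that
are themselves checked in EPR. Finally, the lower bound counts bits, so it does
not cover ghost variables over interpreted integers or reals.

\end{document}
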